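# LOCAL REPAIR FOR EVERY LINEAR PROPAGATION RULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When one input of a linear propagation changes, how much work does it take to repair the output? Existing variation-sensitive bounds require the propagation to decay even after every coefficient is replaced by its absolute value. Weak interaction between two topics already violates this condition. We remove the condition altogether. For any invertible linear rule of bounded degree, we maintain the output to entrywise error $\varepsilon$ in amortized expected time $\widetilde O(1+\kappa\|\delta\|_1/\varepsilon)$. Here $\delta$ is the true change of the output and $\kappa$ is the $\ell_\infty$ condition number. A weighted form of the bound holds for all degrees.

The main ingredient is a local algorithm that solves any consistent sparse system $Ax=b$ to residual $\tau$ in time nearly linear in $\|x^*\|_1/\tau$, where $x^*$ is a solution. We also show that the repair bound is optimal among all randomized local algorithms, up to a subpolynomial factor, already for two-topic Friedkin–Johnsen models. In particular, the recent accelerations of local PageRank do not extend from one topic to two.

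## 1 INTRODUCTION

Many graph computations return the solution of a sparse linear system whose right-hand side holds the node data. Personalized PageRank, label propagation, linear graph neural networks and opinion equilibria all have this form. When one data item is corrected or withdrawn, the solution often moves very little, and one would like the repair to be correspondingly cheap.

Anonymous (2026) asks for the minimum cost of such a repair. That paper studies the Friedkin–Johnsen (FJ) model (Friedkin & Johnsen, 1990), whose equilibrium satisfies

$$z^*=\alpha s+\mathcal T z^*. \tag{1}$$

The vector $s$ holds the innate opinions, and $\mathcal T$ transfers opinions along edges. The paper bounds the work of residual push and shows that its unweighted analysis is tight for that algorithm. For vector opinions, its Assumption 6.2 requires the entrywise absolute value $B=|\mathcal T|$ to have spectral radius below one. An update is then charged for its influence under $B$, with all cancellation discarded.

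This is a strong restriction. Take an even cycle whose edges alternate between the couplings $\frac12\left(\begin{smallmatrix}1&c\\c&1\end{smallmatrix}\right)$ and $\frac12\left(\begin{smallmatrix}1&-c\\-c&1\end{smallmatrix}\right)$. Then $\rho(B)=(1-\alpha)(1+c)$, which exceeds one at $\alpha=0.1$ and $c=0.12$. Yet a rotation splits this instance into two scalar ones, and a unit update moves the equilibrium by at most $2$ in $\ell_1$.

Two questions therefore remain. Can repair be charged to the *actual* change of the output? And can any algorithm do better?

**Our Contribution.** We answer the first question for all linear rules, and the second for local algorithms. Let $\delta_t$ be the change of $z^*$ caused by update $t$.

1. *Every linear rule admits output-sensitive repair* (Theorem 6.1). We assume only that $I-\mathcal T$ is invertible, so the rule may be directed, signed or matrix-valued. For bounded degree and a bounded number of topics, $T$ updates take expected time
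$$\widetilde O\Big(T+\frac{\kappa}{\varepsilon}\sum_t\|\delta_t\|_1\Big),\qquad \kappa=\|I-\mathcal T\|_\infty\|(I-\mathcal T)^{-1}\|_\infty. \tag{2}$$
The general statement allows all degrees and weights. When $\rho(B)<1$, it recovers the bounds of Anonymous (2026) up to logarithms and a factor $O(1+\|\mathcal T\|_\infty)$.

2. *A faster solver for sparse systems* (Theorem 5.1). Suppose $A$ has bounded entries and $O(1)$ nonzeros per row and column, and $Ax^*=b$. We find $x$ with $\|Ax-b\|_\infty\le\tau$ in expected time $\widetilde O(|\operatorname{supp}b|+R)$, where $R=\|x^*\|_1/\tau$. For a matrix with $\nu$ nonzeros, the best rates in these parameters that we know of are those of Carmon et al. (2020), which correspond to $\widetilde O(\nu+\min\{R^2,\sqrt\nu R\})$.

3. *A matching lower bound* (Theorem 4.1). No randomized local algorithm improves (2) by a polynomial factor, even for two-topic FJ models. A single unit update can require $(\alpha\varepsilon)^{-1+o(1)}$ probes even when the equilibrium operator has $\ell_\infty$ norm at most $3$. For one topic on an unweighted bounded-degree graph, $O(1/\varepsilon)$ probes suffice (Andersen et al., 2006; Cui et al., 2026).

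**Our Techniques.** For symmetric positive semidefinite couplings, a quadratic energy shows that push itself needs no assumption on $B$ (Section 3). That argument depends on symmetry and loses a factor when edge weights are uneven.

For general rules we use a different algorithm. We embed the system in a skew-symmetric flow with an exponential potential. The flow reaches small residual after logarithmic time, and its total $\ell_1$ mass stays $\widetilde O(R)$. The difficulty is to simulate it cheaply, because large coordinates need very short steps. We give each coordinate a random clock whose rate is proportional to the magnitudes at and around it. When a clock rings, that coordinate corrects its neighbors for its stale value and then averages its current and stale states. Averaging releases enough potential to pay for the variance of the correction. The work is then proportional to the $\ell_1$ mass, up to logarithms.

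For the lower bound, we encode orthogonal circuits in two-topic networks. A rank-one coupling acts as a lever that scales opinions down by about $\sqrt\alpha$ on entering a circuit. A circuit with about $1/\alpha$ nodes can then decide the output while contributing only $O(1)$ to the relevant norms.

**Additional Related Work.** Local push is due to Jeh & Widom (2003) and Andersen et al. (2006). Zhang et al. (2016) and Zheng et al. (2022) give dynamic versions. For undirected PageRank, its $1/(\alpha\varepsilon)$ running time was recently improved to $\widetilde O(1/(\sqrt\alpha\varepsilon))$ (Cui et al., 2026; Zhou, 2026) and, with idealized SDDM solves, to $\varepsilon^{-1-o(1)}$ (Li et al., 2026). These algorithms are faster than ours on that class. The sublinear solvers of Andoni et al. (2019) and Feng et al. (2025) assume diagonal dominance.

Our solver builds on several known ideas:

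- exponential potentials for skew-symmetric games (Grigoriadis & Khachiyan, 1995);
- iterate-dependent coordinate sampling (Sidford & Tian, 2018; Carmon et al., 2020);
- corrections to a table of stale values (Defazio et al., 2014);
- averaging with a reference point (Alacaoglu & Malitsky, 2022);
- Poisson-clock analysis (Even et al., 2021).

What is new is the coordinatewise choice of rates and averaging, and the resulting linear bound. The dynamic reduction is the logarithmic method of Bentley & Saxe (1980).

Encoding circuits in linear systems goes back to Harrow et al. (2009), and Montanaro & Shao (2024) use Forrelation to prove query lower bounds for matrix functions. Andoni et al. (2019) show that local solving is hard for general positive semidefinite systems. Kyng & Zhang (2017) reduce general systems to two-commodity Laplacians. Our construction must also control the $\ell_\infty$ norm of the inverse, which is what makes the bound tight.

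## 2 PRELIMINARIES

**Notation.** For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\rho(\cdot)$ is the spectral radius. Absolute values and scalar functions act entrywise. We write $\mathbf 1_i$ for a standard basis vector and $\log$ for the binary logarithm. The notation $\widetilde O$ hides logarithms of the instance size and of the displayed bound.

**Propagation rules.** Fix a simple graph on $n$ nodes with degrees $k_u\ge1$. Each node carries a vector in $\mathbb R^p$, whose coordinates we call topics. A *rule* is a matrix $\mathcal T\in\mathbb R^{np\times np}$ such that $I-\mathcal T$ is invertible and the block $\mathcal T_{uv}$ vanishes unless $uv$ is an edge. For $\alpha\in(0,1)$, put $\beta=1-\alpha$ and

$$\mathcal K=\alpha(I-\mathcal T)^{-1},\qquad C_\infty=\|\mathcal K\|_\infty .$$

Equation (1) then reads $z^*=\mathcal Ks$.

An *FJ rule* is given by symmetric couplings $W_{uv}=W_{vu}\succeq0$ with $S_u=\sum_vW_{uv}\succ0$. Let $\mathcal W=(W_{uv})$ and $\mathcal S=\operatorname{diag}(S_u)$. The rule is $\mathcal T=\beta\mathcal S^{-1}\mathcal W$. We use the inequality $-\mathcal S\preceq\mathcal W\preceq\mathcal S$ (Anonymous, 2026, proof of Lemma 6.1).

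**Dynamic problem.** Initially $s=0$. Any other initial vector is entered through updates. Update $t$ adds $\Delta_t$ to the block $s_{i_t}$. We also regard $\Delta_t$ as a vector in $\mathbb R^{np}$, so that $\delta_t=\mathcal K\Delta_t$. The algorithm stores an explicit estimate $q$, whose residual $r$ is defined by

$$q+\alpha r=\alpha s+\mathcal Tq,\qquad\text{equivalently}\qquad z^*-q=\mathcal Kr. \tag{3}$$

Keeping $\|r\|_\infty\le\tau$ gives error at most $C_\infty\tau$. Thus $\tau=\varepsilon/C_\infty$ gives error $\varepsilon$. Any known upper bound on $C_\infty$ may be used in its place.

**Computational model.** We count exact real operations, including exponentials, logarithms and random sampling. The *push work* of a push at $u$ is $k_u$. A *local algorithm* knows the node set and the numerical parameters, and learns the instance through *probes*. A probe returns the adjacency list and couplings of one node. All probes count, including those made before the first update. When the degrees and $p$ are bounded, our algorithms are local and need no preprocessing.

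## 3 WARMUP: PUSH WITH CANCELLATION

We first treat FJ rules with the push algorithm of Anonymous (2026).

**Algorithm and invariant.** An update adds $\Delta$ to $s_i$ and $r_i$. Cleanup then pushes nodes with $\|r_u\|_\infty>\tau$ until none remain. With $\xi=r_u$, a push adds $\alpha\xi$ to $q_u$, sets $r_u=0$, and adds $\mathcal T_{vu}\xi$ to each neighboring $r_v$. These steps preserve (3).

We make one change. Each update is split into $\lceil\|\Delta\|_\infty/\tau\rceil$ equal slices, with a cleanup after each slice.

**Theorem 3.1.** *For any FJ rule, let $\mu=\min_u\lambda_{\min}(S_u)/k_u$. Every cleanup terminates, and the total push work is at most*

$$\frac{3}{\alpha\mu\tau}\sum_t\|\mathcal S\delta_t\|_1\;\le\;\frac{3C_\infty}{\alpha\mu\tau}\sum_t\|S_{i_t}\Delta_t\|_1 .$$

*Proof.* We use the usual energy of Gauss–Southwell relaxation. Let $\mathcal M=\mathcal S-\beta\mathcal W\succ0$ and $E=(z^*-q)^\top\mathcal M(z^*-q)$. By (3), $\mathcal M(z^*-q)=\alpha\mathcal Sr$. A push at $u$ therefore changes $E$ by

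$$-2\alpha^2\xi^\top S_u\xi+\alpha^2\xi^\top S_u\xi\le-\alpha^2\mu\tau^2k_u .$$

A slice $\Delta$ arrives when $\|r\|_\infty\le\tau$, and it has $\|\Delta\|_\infty\le\tau$. With $\delta=\mathcal K\Delta$, it changes $E$ by

$$\alpha\,\delta^\top\mathcal S(2r+\Delta)\le3\alpha\tau\|\mathcal S\delta\|_1 .$$

Since $E$ starts at zero and stays nonnegative, termination and the first bound follow. The matrix $\mathcal S\mathcal K=\alpha\mathcal S\mathcal M^{-1}\mathcal S$ is symmetric. Hence $\|\mathcal S\delta\|_1=\|\mathcal K^\top\mathcal S\Delta\|_1\le C_\infty\|\mathcal S\Delta\|_1$. □

When the degrees are bounded and $I\preceq S_u\preceq3I$, error $\varepsilon$ thus costs $O(C_\infty^2/(\alpha\varepsilon))$ per unit update for two topics.

## 4 TIGHTNESS FOR ALL LOCAL ALGORITHMS

The next theorem shows that this dependence on each of $C_\infty$, $\alpha$ and $\varepsilon$ is necessary.

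**Theorem 4.1.** *There is an absolute constant $c$ with the following property. Let $C\ge3$, $\alpha,\varepsilon\in(0,1)$ and $Q=C^2/(\alpha\varepsilon)$, and suppose $\alpha,\varepsilon\le2^{-c\sqrt{\log Q}}$. There is a family of FJ rules with $p=2$, maximum degree at most $6$, diagonal $S_u$ satisfying $I\preceq S_u\preceq3I$, and $C_\infty\le C$, together with one update of one coordinate by $1$, such that the following holds. Any randomized local algorithm that achieves $\|q-z^*\|_\infty\le\varepsilon$ with probability at least $2/3$ on every member makes*

$$Q\cdot2^{-O(\sqrt{\log Q})}$$

*probes in expectation on some member.*

For large $Q$, the hypothesis holds whenever $1/\alpha$ and $1/\varepsilon$ are at least fixed powers of $Q$. On these instances $\kappa=O(C/\alpha)$, and the proof of Theorem 3.1 gives $\|\delta\|_1\le3C$. Both Theorem 3.1 and bound (2) therefore give $\widetilde O(Q)$, so both are optimal up to $Q^{o(1)}$.

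The construction has three parts. A binary tree divides the update among about $1/\varepsilon$ leaves. Each leaf drives its own circuit, of width about $C^2/\alpha$, through a lever. A second lever transfers one amplitude of that circuit to an output node. Estimating this amplitude is the Forrelation problem, so an algorithm must read an almost linear number of nodes in a typical circuit. Appendix A contains the proof.

## 5 SPARSE LINEAR SYSTEMS

**Model.** Let $A$ be a real matrix, possibly rectangular, with $\|A\|_\infty\le1$. Assume it has at most $\nu$ nonzeros and no zero row or column. We treat its rows and columns as distinct *indices*. For a row $i$ and a column $j$, define the weights

$$m_i=\operatorname{nnz}(A_{i\cdot}),\qquad m_j=\operatorname{nnz}(A_{\cdot j})+\sum_im_i|A_{ij}| .$$

The algorithm knows $\nu$ and can look up the weight and the list of nonzeros of any index.

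**Theorem 5.1.** *Given the nonzeros of a vector $b$ in the range of $A$, Algorithm 1 returns $x$ with $\|Ax-b\|_\infty\le1$. For every solution $x^*$ of $Ax^*=b$, its expected running time is*

$$O\big((1+|\operatorname{supp}b|+R)\log^3(2+\nu+R)\big),\qquad R=\sum_jm_j|x_j^*| .$$

The algorithm does not know $R$, and the bound involves no condition number. Rescaling $b$ gives any other tolerance.

**Algorithm and invariant.** Define a square matrix $\Gamma$ on the indices as follows. For a row $i$ and a column $j$, set $\Gamma_{ij}=A_{ij}$ and $\Gamma_{ji}=-m_iA_{ij}/m_j$. All other entries are zero. For all indices $i,j$,

$$m_i\Gamma_{ij}=-m_j\Gamma_{ji},\qquad\sum_j|\Gamma_{ij}|\le1,\qquad\sum_im_i|\Gamma_{ij}|\le m_j. \tag{4}$$

The third property follows from the first two. Index $i$ has at most $m_i$ neighbors in $\Gamma$, and $\sum_im_i\le3\nu$. Let $c$ equal $-b$ on rows and zero on columns, and put $\eta=1/(3\nu)$.

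The algorithm runs in simulated continuous time $t$. Each index has a current state $u_i$, a published state $\bar u_i$, and an accumulator $Z_i$. The published states determine

$$w_i=\eta\sinh\bar u_i,\qquad \zeta_i=\eta+|w_i|,\qquad \sigma_i=\eta+\sum_j|\Gamma_{ij}||w_j|,\qquad \omega_i=3(\zeta_i+\sigma_i).$$

> **Algorithm 1** CLOCKEDPUSH
>
> **procedure** SYNC($i$): replace both $u_i$ and $\bar u_i$ by their average.
>
> **procedure** RING($i$):
> 1. Set $\xi\leftarrow(\eta\sinh u_i-w_i)/\omega_i$.
> 2. Set $Z_i\leftarrow Z_i+\xi$ and $u\leftarrow u+\xi\,\Gamma\mathbf 1_i$.
> 3. Call SYNC($i$).
>
> **procedure** TRIAL($\hat R$):
> 1. Set $\Lambda\leftarrow\ln(4\hat R/\eta)$, $H\leftarrow10\Lambda$ and $u,\bar u,Z\leftarrow0$.
> 2. For $0\le t\le H$, let the state drift according to $\dot Z=w$ and $\dot u=\Gamma w+c$. Meanwhile, call RING($i$) at Poisson rate $\omega_i$. Whenever $|u_i-\bar u_i|\ge1$, call SYNC($i$) at once. We call this a *forced sync*.
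> 3. Charge $m_i$ for each ring and each forced sync at $i$. Fail as soon as the total charge would exceed $10^4\hat R\Lambda^2$.
> 4. At time $H$, if $|u_i+\bar u_i|\le H$ on all rows, return the column part of $Z/H$. Otherwise fail.
>
> **procedure** SOLVE: run TRIAL($\hat R$) for $\hat R=1,2,4,\dots$ until one succeeds.

Drift, rings and syncs all preserve

$$u+\bar u=\Gamma Z+tc. \tag{5}$$

On the rows, (5) says at time $H$ that $Ax-b=(u+\bar u)/H$. Every returned vector is therefore correct. It remains to show that $u$ and $\bar u$ stay logarithmically small and that the charge stays within the budget.

**Potential.** Write $\langle x,y\rangle=\sum_im_ix_iy_i$. Let $w^*$ equal $x^*$ on columns and zero on rows, so that $c=-\Gamma w^*$. Define

$$\Psi=\eta\sum_im_i(\cosh u_i+\cosh\bar u_i),\qquad\Phi=\Psi-\langle w^*,u+\bar u\rangle .$$

**Interpretation of the potential.** If $w$ always equaled $\eta\sinh u$, skew-symmetry would keep $\Phi$ constant along the drift. Rings cancel the lag $f_i=\eta\sinh u_i-w_i$ in expectation. Their variance raises $\Phi$ at a rate of order $m_if_i^2\sigma_i/\omega_i$. Averaging lowers $\Phi$ at a rate of order $m_if_i^2\omega_i/\zeta_i$.

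So $\omega_i$ need only exceed a constant times $\sqrt{\zeta_i\sigma_i}$, which depends only on $i$ and its neighbors. The single quantity $\Psi$ then controls both the accuracy and the rate of work.

**Proof overview.** Lemma 5.2 makes this balance precise. Lemma 5.3 deduces that a trial with a large enough budget usually succeeds. Lemma 5.4 converts charge into running time. Appendix B proves the lemmas and the theorem.

**Lemma 5.2.** *Forced syncs do not increase $\Phi$. In any state with $\|u-\bar u\|_\infty\le1$, the expected rate of change of $\Phi$ due to drift and rings is nonpositive.*

**Lemma 5.3.** *If $\hat R\ge\max\{R,1\}$, then* TRIAL($\hat R$) *succeeds with probability at least $3/4$.*

**Lemma 5.4.** TRIAL($\hat R$) *can be implemented in time $O((|\operatorname{supp}b|+\hat R\Lambda^2)\log(2\nu))$ without lowering its success probability.*

## 6 ARBITRARY PROPAGATION RULES

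**Model and equilibrium.** Let $\mathcal T$ be any rule, let $B=|\mathcal T|$, and let $\nu\ge\operatorname{nnz}(I-\mathcal T)$. Let $\bar k\in\mathbb R^{np}$ equal $k_u$ on every coordinate of node $u$. Define

$$g=(2+\|\mathcal T\|_\infty)\,\bar k+B^\top\bar k .$$

The price $g_j$ accounts for the degree at coordinate $j$ and the degrees one step away. It contains no sum over longer walks.

**Algorithm and invariant.** Put $\tau_\ell=\tau/(2(\ell+1)^2)$ for $\ell\ge0$. The binary expansion of $t$ partitions the first $t$ updates into intervals of distinct lengths $2^\ell$. For each such interval $I$, we store a sparse vector $x_I$ with

$$\Big\|(I-\mathcal T)x_I-\alpha\sum_{t'\in I}\Delta_{t'}\Big\|_\infty\le\alpha\tau_\ell. \tag{6}$$

The estimate $q$ is the sum of the stored vectors.

When update $t$ arrives, let $2^\ell$ be the largest power of two dividing $t$. We subtract from $q$ the stored vectors of all shorter intervals and discard them. We then use Algorithm 1 to compute one vector for the last $2^\ell$ updates, and add it to $q$.

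**Theorem 6.1.** *For every rule, after linear-time preprocessing, this algorithm guarantees $\|r\|_\infty\le\tau$, and hence $\|q-z^*\|_\infty\le C_\infty\tau$, after every update. Its expected time on a sequence of $T$ updates is $O(X\log^6(2+\nu+X))$, where*

$$X=pT+\frac p{\alpha\tau}\sum_{t=1}^Tg^\top|\delta_t| .$$

Randomness affects only the running time. Each call to the solver uses fresh randomness, so the theorem also holds for adaptively chosen updates, with the expectation of the bound in place of the bound.

**Corollary 6.2.**

*(a) If the degrees and $p$ are bounded, error $\varepsilon$ can be maintained within the time bound (2), without preprocessing.*

*(b) If $\rho(B)<1$ and $h=(I-B^\top)^{-1}\bar k$, then $g^\top|\delta_t|/\alpha\le(3+\|\mathcal T\|_\infty)\,h^\top|\Delta_t|$.*

The quantity $h^\top|\Delta_t|/\tau$ is the charge in Theorems 3.1, 5.1 and 6.3 of Anonymous (2026). Part (b) thus gives the comparison stated in the introduction. In the other direction the gap is unbounded. On the cycle from the introduction, $h$ diverges as $c\uparrow\alpha/\beta$, while $g^\top|\delta_t|=O(\|\Delta_t\|_1)$ for all $c\in[0,1]$. The proofs are in Appendix C.

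## 7 CONCLUSION

Local repair does not require positivity, symmetry or diagonal dominance. For every bounded-degree linear rule, the amortized cost is at most the condition number times the movement of the output, measured in units of the error, up to logarithms. Two interacting topics already make this bound almost tight for local algorithms.

Three questions remain open. Our lower bound does not cover algorithms that may preprocess the entire instance for free. It also does not determine the best dependence on large degrees. Finally, we do not know a deterministic algorithm that matches Theorem 5.1.

# APPENDICES

## A PROOF FOR SECTION 4

Let $\mathsf H$ be the orthogonal $N\times N$ Walsh–Hadamard matrix. For diagonal sign matrices $Z_1,\dots,Z_d$, let $\operatorname{forr}$ be the $(0,0)$ entry of $\mathsf HZ_1\mathsf H\cdots Z_d\mathsf H$. We use the following result.

**Fact A.1** (Bansal & Sinha, 2021, Theorem 1.3). *Let $d\ge2$ and $\chi=2^{-5d}$. A randomized algorithm that distinguishes $\operatorname{forr}\ge\chi$ from $|\operatorname{forr}|\le\chi/2$ with error at most $2/5$ must query $\Omega\big(d^{-29}(N/\log(dN))^{1-1/d}\big)$ signs.*

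### A.1 Construction

**Parameters.** Put

$$d=\lceil\sqrt{\log Q}\,\rceil,\quad \chi=2^{-5d},\quad L=8(d+1)\lceil\log Q\rceil,\quad\theta=\frac{\chi}{4000L},\quad\gamma=\sqrt{\alpha\theta}.$$

Let $N$ and $M$ be the largest powers of two with

$$N\le\frac{C^2}{400\,\alpha L^4},\qquad M\le\frac{\chi^2}{10^7L^2\varepsilon}.$$

For a large enough constant $c$, the hypothesis gives $N\ge4$, $M\ge2$ and $\alpha L^2\le1/8$. Also $N,M\le Q$ and $MN=Q\,2^{-O(\sqrt{\log Q})}$.

**Double cover.** We use a block version of the cover of Gremban (1996). Number the topics $0$ and $1$. Each edge of a *base graph* carries a pair $(D,A)$ of $2\times2$ matrices, where $D$ is diagonal, $A$ is symmetric and $D\pm A\succeq0$.

The FJ instance has two copies $v^+,v^-$ of each base node $v$. A base edge couples copies of equal sign by $(D+A)/2$ and copies of opposite sign by $(D-A)/2$. Parallel couplings are added. Both copies of $v$ have $S_v=\sum D$, where the sum runs over the base edges at $v$.

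Let $S=\operatorname{diag}(S_v)$ on the base graph, and let $\mathcal A$ be the block adjacency matrix formed by the matrices $A$. On vectors $(x,x)$, the operator $\mathcal K$ acts as the FJ operator $K_+$ of the diagonal couplings $D$. This operator is nonnegative with row sums one. On vectors $(x,-x)$, it acts as

$$K_-=\alpha(S-\beta\mathcal A)^{-1}S .$$

The blocks of $\mathcal K$ are therefore $(K_+\pm K_-)/2$. Consequently, for an input $s$ placed on the positive copies,

$$C_\infty\le1+\|K_-\|_\infty,\qquad z^*_{v^+}-z^*_{v^-}=(K_-s)_v. \tag{7}$$

**Circuits.** Index $\mathbb R^N$ by pairs $(a,y)$, where $a\in\{0,1\}$ and $y\in\{0,1\}^{\log N-1}$. We allow two kinds of orthogonal gate:

1. For each $y$, apply a symmetric orthogonal $2\times2$ matrix $V_y$ to the coordinates $(0,y),(1,y)$.
2. Permute the coordinates by $(a,y)\mapsto(a,\pi_a(y))$.

The first kind includes any diagonal sign matrix, the Hadamard gate on $a$, and the XOR of a bit of $y$ into $a$. The second kind includes the XOR of $a$ into a bit of $y$.

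Three XORs swap two bits, so a Hadamard gate on any bit takes at most seven gates. Hence $\mathsf HZ_1\cdots Z_d\mathsf H$ takes at most $7(d+1)\log N+d\le L-1$ gates. Padding with identities, write it as $U_{L-1}\cdots U_1$.

A *circuit* has base nodes $(t,y)$ for $1\le t\le L$. Topic $a$ of node $(t,y)$ represents coordinate $(a,y)$ in layer $t$. The edges are as follows.

- If $U_t$ is of the first kind, join $(t,y)$ to $(t+1,y)$ by $(I,V_y)$.
- If $U_t$ is of the second kind, then for each $a$ join $(t,y)$ to $(t+1,\pi_a(y))$ by $(\mathbf 1_a\mathbf 1_a^\top,\mathbf 1_a\mathbf 1_a^\top)$.
- Join $(1,y)$ to $(L,y)$ by $(I,0)$ if $y\ne0$, and by $(\operatorname{diag}(0,1-\gamma^2),0)$ if $y=0$.

**Levers, tree and outputs.** A *lever* is a base edge with

$$D=\begin{pmatrix}1&0\\0&\gamma^2\end{pmatrix},\qquad A=\begin{pmatrix}0&\gamma\\\gamma&0\end{pmatrix}.$$

Take a complete binary tree with $M$ leaves and edges $(I,I)$. Give each leaf its own circuit, with its own hidden signs. Give it also two output nodes $o,o'$, joined by $(I,I)$. One lever joins the leaf to node $(1,0)$ of its circuit, and another joins $(L,0)$ to $o$. The update adds $1$ to topic $1$ of the positive copy of the root.

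Every circuit node has $S_v=2I$. Every other node has diagonal $S_v$ between $I$ and $3I$. Each gate layer, closing edge or lever at a node contributes at most two neighbors in the cover, so all degrees are at most $6$. The answer to a probe depends on at most four hidden signs.

### A.2 Bounding $C_\infty$

Call the tree and output coordinates *soft*. Separating them from the circuit coordinates gives

$$S-\beta\mathcal A=\begin{pmatrix}R_s^{-1}&-\beta\gamma F\\-\beta\gamma F^\top&R_c^{-1}\end{pmatrix}.$$

Here $R_s$ and $R_c$ denote the inverses of the two diagonal blocks. The $0/1$ matrix $F$ records the levers and has at most one nonzero in each row and column.

Let $S_s$ be the soft part of $S$. The soft block equals $S_s(I-\beta P)$, where $P$ is nonnegative with row sums at most one. Since $S_s\succeq I$ is diagonal,

$$\|R_s\|_\infty\le\|R_sS_s\|_\infty\le1/\alpha. \tag{8}$$

Let $E$ be the adjacency matrix of the path on $L$ nodes, and let $J=2I-\beta E$. Put $O_1=I$ and $O_t=U_{t-1}\cdots U_1$. Within one circuit, $R_c^{-1}$ has diagonal blocks $2I$ and blocks $-\beta U_t$ in position $(t+1,t)$. Conjugation by $\operatorname{diag}(O_t)$ turns it into $J\otimes I$. Hence

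$$(R_c)_{t,t'}=(J^{-1})_{tt'}\,O_tO_{t'}^\top. \tag{9}$$

Let $J_1=2I-E$. Comparing Neumann series gives

$$0\le(J^{-1})_{tt'}\le(J_1^{-1})_{tt'}=\frac{\min(t,t')\,(L+1-\max(t,t'))}{L+1}.$$

So all entries of both inverses are at most $L$, and those in the first and last rows and columns are at most $1$. Levers meet a circuit in four coordinates, all in its first or last layer. It follows that

$$\|R_c\|_\infty\le L^2\sqrt N\le\frac C{20\sqrt\alpha},\qquad\|R_cF^\top\|_\infty\le4. \tag{10}$$

The identity $J_1^{-1}-J^{-1}=\alpha J^{-1}EJ_1^{-1}$ also gives

$$(J^{-1})_{L1}\ge\frac1{L+1}-2\alpha L\ge\frac1{4L}. \tag{11}$$

Put $Y=\beta^2\gamma^2R_sFR_cF^\top$. By (8) and (10), $\|Y\|_\infty\le4\theta\le1/4$. Block elimination shows that $x=K_-s$ satisfies

$$(I-Y)x_s=\alpha R_sS_ss_s+2\alpha\beta\gamma R_sFR_cs_c,\qquad x_c=\beta\gamma R_cF^\top x_s+2\alpha R_cs_c. \tag{12}$$

Suppose $\|s\|_\infty\le1$. Using $C\ge3$ and $\gamma\le\min\{\sqrt\alpha,1/8\}$, we obtain

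$$\|x_s\|_\infty\le\tfrac43\big(1+\tfrac C{10}\big)\le C-1,\qquad\|x_c\|_\infty\le4\gamma(C-1)+\tfrac C{10}\le C-1 .$$

By (7), $C_\infty\le C$.

### A.3 The value at an output

Now let $s$ be the unit vector at topic $1$ of the root, and put $x^0=\alpha R_sS_ss_s$. By (12), $x_s=\sum_{j\ge0}Y^jx^0$. The vector $x^0$ is nonnegative and supported on topic $1$ of the tree. Writing $\deg$ for the degree in the tree, it solves

$$(\deg v+\gamma^2[v\text{ is a leaf}])\,x^0_v-\beta\sum_{u\sim v}x^0_u=2\alpha\,[v\text{ is the root}].$$

By symmetry it has a common value $\lambda_j$ at depth $j$. Let $\lambda=\lambda_{\log M}$ be its value at the leaves.

Summing the equations over depths less than $j$ gives $\beta2^j(\lambda_{j-1}-\lambda_j)\le2\alpha$. Hence $\lambda_j\le\lambda+4\alpha2^{-j}$. Summing all the equations gives

$$2\alpha\le3\alpha\sum_j2^j\lambda_j\le3\alpha(2M\lambda+4\alpha L).$$

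Since $12\alpha L\le1$, we conclude that $\lambda\ge1/(6M)$.

Fix one circuit. In it, $F^\top x^0$ equals $\lambda$ at coordinate $(0,0)$ of layer $1$ and vanishes elsewhere. By (9), applying $R_c$ produces $\lambda(J^{-1})_{L1}\operatorname{forr}$ at coordinate $(0,0)$ of layer $L$. The matrix $F$ carries this value to topic $1$ of $o$. The diagonal entry of $R_s$ there is $1/(1+\gamma^2-\beta^2)\ge1/(3\alpha)$. By (11),

$$(Yx^0)_{o,1}=\lambda a\operatorname{forr},\qquad a:=\frac{\beta^2\gamma^2(J^{-1})_{L1}}{1+\gamma^2-\beta^2}\ge\frac\theta{20L}.$$

The matrix $Y$ reads only lever endpoints, where $x^0$ is at most $\lambda$. Thus $\|Yx^0\|_\infty\le4\theta\lambda$, and the terms with $j\ge2$ contribute at most $\frac43(4\theta)^2\lambda\le22\theta^2\lambda\le\lambda a\chi/8$. The choice of $M$ also gives

$$\frac{\lambda a\chi}8\ge\frac{\chi^2}{6M\cdot160\cdot4000\,L^2}>2\varepsilon .$$

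By (7), every $q$ with $\|q-z^*\|_\infty\le\varepsilon$ therefore satisfies

$$\left|\frac{q_{o^+,1}-q_{o^-,1}}{\lambda a}-\operatorname{forr}\right|<\frac\chi4 .$$

Neither $\lambda$ nor $a$ depends on the hidden signs. Comparing the quotient with $3\chi/4$ solves the problem of Fact A.1 for all $M$ circuits at once.

### A.4 Proof of Theorem 4.1

*Proof.* We finish with a standard direct-sum argument (cf. Jain et al., 2010). By Yao's principle, there is a distribution on promise inputs under which error $2/5$ requires the number of queries in Fact A.1. For our parameters, this number is $N2^{-O(\sqrt{\log Q})}$. Draw the $M$ circuits independently from this distribution.

Suppose a local algorithm makes at most $P$ probes in expectation on every instance. For some circuit, it then reads at most $4P/M$ signs in expectation. Place a given Forrelation input in that circuit and sample the others privately. Stop the simulation if it attempts more than $60P/M$ queries to the given input.

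By Markov's inequality and Section A.3, the error is at most $1/3+1/15=2/5$. Hence $P\ge MN2^{-O(\sqrt{\log Q})}=Q\,2^{-O(\sqrt{\log Q})}$. □

## B PROOFS FOR SECTION 5

### B.1 Proof of Lemma 5.2

*Proof.* A sync preserves $u+\bar u$ and, by convexity, does not increase $\Psi$. This proves the first claim.

For the second claim, put

$$f=\eta\sinh u-w,\qquad y=\eta\sinh u-w^* .$$

We repeatedly use the bound

$$\eta\cosh(\bar u_i+x)\le\mathrm e^{|x|}\,\eta\cosh\bar u_i\le\mathrm e^{|x|}\zeta_i. \tag{13}$$

*Drift.* Since $\dot u=\Gamma(w-w^*)$, the drift changes $\Phi$ at rate $\langle y,\Gamma(w-w^*)\rangle$.

*The correction in a ring.* By the mean value theorem and (13), $|f_i|\le\mathrm e\,\zeta_i\le\omega_i$. So $\xi=f_i/\omega_i$ has $|\xi|\le1$, and each $u_j$ stays within $2$ of $\bar u_j$. By Taylor's theorem and (13), adding $\xi\Gamma\mathbf 1_i$ to $u$ changes $\Phi$ by at most

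$$\xi\langle y,\Gamma\mathbf 1_i\rangle+\frac{\mathrm e^2\xi^2}2\sum_jm_j\Gamma_{ji}^2\zeta_j\;\le\;\xi\langle y,\Gamma\mathbf 1_i\rangle+\frac{\mathrm e^2\xi^2}2\,m_i\sigma_i .$$

The last step uses two consequences of (4), namely $m_j\Gamma_{ji}^2\le m_i|\Gamma_{ij}|$ and $\sum_j|\Gamma_{ij}|\zeta_j\le\sigma_i$.

*The sync in a ring.* The correction leaves $u_i$ unchanged because $\Gamma_{ii}=0$. Write $u_i=a+x$ and $\bar u_i=a-x$, where $|x|\le1/2$. The sync lowers $\Phi$ by $m_iD_i$, where $D_i=2\eta\cosh a\,(\cosh x-1)$. Since $f_i=2\eta\cosh a\sinh x$,

$$f_i^2=D_i\cdot2\eta\cosh a\,(\cosh x+1)\le D_i\cdot2\mathrm e^{1/2}\big(\cosh\tfrac12+1\big)\zeta_i\le8\zeta_iD_i .$$

*Total.* Multiply the contribution of each ring by its rate $\omega_i$, and add the drift. The expected rate of change is at most

$$\langle y,\Gamma(w-w^*+f)\rangle+\sum_im_if_i^2\Big(\frac{\mathrm e^2\sigma_i}{2\omega_i}-\frac{\omega_i}{8\zeta_i}\Big).$$

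The first term equals $\langle y,\Gamma y\rangle$, which is zero by (4). Every bracket is nonpositive, since $\omega_i^2\ge36\zeta_i\sigma_i\ge4\mathrm e^2\zeta_i\sigma_i$. □

### B.2 Proof of Lemma 5.3

*Proof.* For the analysis, group all operations that occur at the same instant into one event. Let the event that first exceeds the budget finish. Let $t_*$ be the time of that event, or $H$ if there is none before $H$, and freeze the process at $t_*$.

A sync at $i$ sets $u_i-\bar u_i$ to zero and changes no other such difference. Hence $\|u-\bar u\|_\infty\le1$ between events, and one event moves each $\bar u_i$ by at most $1$. Each event has charge at least $1$. The stopped process therefore has boundedly many events, and $u$, $\bar u$ and all rates are bounded. Dynkin's formula and Lemma 5.2 now give, for all $t$,

$$\mathbb E\,\Phi(t\wedge t_*)\le\Phi(0)=2\eta\sum_im_i\le2 .$$

*Bounding $\Psi$.* For $a>0$ and real $x$, maximizing over $|x|$ shows that

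$$a|x|\le\tfrac\eta4\mathrm e^{|x|}+a\ln(4a/\eta).$$

Apply this with $a=|w_i^*|\le\hat R$, and note that $\frac\eta4\mathrm e^{|x|}\le\frac\eta2\cosh x$. We obtain $\langle w^*,u+\bar u\rangle\le\Psi/2+2\hat R\Lambda$. Thus $\Psi\le2\Phi+4\hat R\Lambda$. Since $\hat R,\Lambda\ge1$,

$$\mathbb E\,\Psi(t\wedge t_*)\le8\hat R\Lambda. \tag{14}$$

*Charge.* By (4), rings accumulate charge at expected rate

$$\sum_im_i\omega_i\le6\sum_im_i(\eta+|w_i|)\le6\Psi .$$

To bound the forced syncs, consider $\sum_im_i|u_i-\bar u_i|$, which starts at zero. It changes in three ways:

- A forced sync at $i$ lowers it by at least $m_i$.
- A ring at $i$ raises it by at most $|\xi|\sum_jm_j|\Gamma_{ji}|\le m_i$.
- Drift raises it at rate at most $\sum_im_i|(\Gamma(w-w^*))_i|\le\sum_jm_j|w_j-w_j^*|\le\Psi+\hat R$.

The total charge is therefore at most twice the charge of the rings, plus $\int_0^{t_*}(\Psi+\hat R)\,dt$. By (14), its expectation is at most

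$$H(13\cdot8\hat R\Lambda+\hat R)\le1050\,\hat R\Lambda^2 .$$

By Markov's inequality, the budget is exceeded with probability less than $1/8$.

*Accuracy.* By (14), $\Psi(t_*)\le64\hat R\Lambda$ with probability at least $7/8$. In that case, because every $m_i\ge1$,

$$|u_i|,\,|\bar u_i|\le\ln(128\hat R\Lambda/\eta)=\Lambda+\ln(32\Lambda)\le5\Lambda=H/2 .$$

So with probability at least $3/4$, the trial reaches time $H$ within budget and passes the final test. □

### B.3 Proof of Lemma 5.4

*Proof.* We store only a growing set of indices, which is initially $\operatorname{supp}c$. When a stored index rings or is synced, we store all its neighbors. An unstored index has $u_i=\bar u_i=Z_i=0$, $\sigma_i=\eta$ and zero drift. Its rings have no effect, so we omit them. This can only lower the charge.

For each stored index we keep $\bar u_i$, $\sigma_i$, the slope $(\Gamma w+c)_i$, the time of its last access, and the values of $u_i$ and $Z_i$ at that time. Between accesses, $u_i$ and $Z_i$ are linear in $t$ and $\omega_i$ is constant. The next event at $i$ occurs at the earlier of its exponential clock and the time at which $|u_i-\bar u_i|$ reaches $1$. We keep these times in a priority queue.

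A ring or sync at $i$ changes these data only at $i$ and its at most $m_i$ neighbors. We update their data and resample their clocks, which is valid by memorylessness. This takes $O(m_i\log(2\nu))$ time, or $O(\log(2\nu))$ per unit of charge. Initialization, the final test and the output involve only stored indices. Their number is at most $|\operatorname{supp}b|$ plus the charge. □

### B.4 Proof of Theorem 5.1

*Proof.* Correctness follows from (5). By Lemma 5.4, the trial with $\hat R=2^j$ takes time

$$O\big((|\operatorname{supp}b|+2^j(j+\log(2\nu))^2)\log(2\nu)\big).$$

Let $j_0$ be the least $j\ge0$ with $2^j\ge R$. By Lemma 5.3, trial $j_0+i$ is reached with probability at most $4^{-i}$. Summing over all trials gives the stated bound. □

## C PROOFS FOR SECTION 6

### C.1 Proof of Theorem 6.1

*Proof.* The stored intervals partition the updates and have distinct levels. Summing (6) gives $\|r\|_\infty\le\sum_\ell\tau_\ell\le\tau$.

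To obtain (6), put $\vartheta=1+\|\mathcal T\|_\infty$ and $A=(I-\mathcal T)/\vartheta$. The preprocessing computes $A$ and its weights. For an interval $I$ of length $2^\ell$, apply Theorem 5.1 with $b=\tau_\ell^{-1}\sum_{t\in I}\Delta_t$. Multiplying the result by $\alpha\tau_\ell/\vartheta$ gives a vector $x_I$ that satisfies (6).

The exact solution of this system is

$$x^*=\frac{\vartheta}{\alpha\tau_\ell}\sum_{t\in I}\delta_t .$$

A row or column of $A$ at node $u$ has at most $1+pk_u\le2pk_u$ nonzeros. For every column $j$, therefore,

$$\vartheta m_j\le2p\big(\vartheta\bar k+\bar k+B^\top\bar k\big)_j=2p\,g_j .$$

The call thus has

$$|\operatorname{supp}b|\le p|I|,\qquad R\le\frac{4p(\ell+1)^2}{\alpha\tau}\sum_{t\in I}g^\top|\delta_t| .$$

Adding $x_I$ to $q$, and later subtracting it, costs no more than computing it, up to a constant factor. The intervals solved at any one level are disjoint, and there are at most $1+\log T$ levels. Hence the sum of $1+|\operatorname{supp}b|+R$ over all calls is $O(X(1+\log T)^3)$. Theorem 5.1 contributes three more logarithmic factors. □

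### C.2 Proof of Corollary 6.2

*Proof.* (a) When the degrees and $p$ are bounded, every $g_j$ is $O(\vartheta)$. The diagonal of $\mathcal T$ is zero, so $\|I-\mathcal T\|_\infty=\vartheta$ and $\kappa=\vartheta C_\infty/\alpha$. Setting $\tau=\varepsilon/C_\infty$ gives (2). Given the parameters $\vartheta$ and $C_\infty$, each entry and weight of $A$ can be computed on demand from $O(1)$ probes, and we may take $\nu=O(n)$.

(b) If $\rho(B)<1$, the Neumann series gives $|\delta_t|\le\alpha(I-B)^{-1}|\Delta_t|$. By definition, $\bar k^\top(I-B)^{-1}=h^\top$. Also $\bar k^\top B(I-B)^{-1}=h^\top-\bar k^\top\le h^\top$. Substituting both into the definition of $g$ proves the claim. □
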